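# An Elementary Proof of Asymptotic Normality for the Lewbel–Linton Censored Regression Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewbel and Linton (2002) estimate a censored regression function by integrating the reciprocal of a local linear regression on a generated regressor. We give a self-contained proof of their identification formula and limit theorem, bias term included. It uses no uniform convergence rates and no empirical process theory. Their printed hypotheses do not ensure that the estimator exists, so we add explicit ones. The kernels are Lipschitz and positive at zero, and the bandwidths do not shrink too fast ($nh^{d+3}\to\infty$ for a common bandwidth $h$ and $d$ regressors). On the interval of integration, the second-stage regression function is $C^2$ and the law of its regressor is bounded below by a multiple of Lebesgue measure.

## 1 Introduction

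Suppose that we observe independent copies of $(Y,X)$, where $Y=\max\{0,m(X)-e\}$, $X\in\mathbb R^d$, and $e$ is independent of $X$. Neither $m$ nor the law of $e$ is known. Put $r(x)=E(Y\mid X=x)$ and $q(t)=P(Y>0\mid r(X)=t)$. Lewbel and Linton (2002), henceforth LL, show that $m(x)$ equals $-\int_{r(x)}^{\lambda_0}dt/q(t)$ up to a constant. Their Theorem 5 states that the plug-in estimator based on local linear fits $\hat r$ and $\hat q$ is asymptotically normal at rate $\delta=(nh^d)^{-1/2}$.

The difficulty is that $\hat q$ uses the regressors $\hat r(X_i)$, which depend on the same errors as its responses. One must show that a weighted integral of $\hat q-q$ equals a deterministic bias plus $o_p(\delta)$. LL publish a sketch, which relies on the uniform rates of Masry (1996) and refers to a working paper for this step.

The closest complete treatment known to us is Mammen, Rothe and Schienle (2012). They use empirical process methods to obtain a uniform expansion for regression on generated covariates, and then apply it to this model. They assume that $r(X)$ has a $C^2$ density bounded away from zero. To control entropy, they also require a first-stage kernel with at least $\max\{2,d/2\}$ derivatives. Their expansion covers many other problems, as does that of Escanciano, Jacho-Chávez and Lewbel (2014).

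Our simplification is that an integral does not need a uniform expansion. We first show that $\hat q-q$ is $O_p(\delta)$ in $L^2$. It then suffices to expand $\hat q$ at a *single random point*, independent of the data, where Fubini's theorem and Markov's inequality control the remainders. Only the mean square error of the generated regressors enters. Beyond elementary inequalities, the tools are Lindeberg's central limit theorem and Lebesgue's differentiation theorem. The boundary of the support of $X$ may be arbitrary, and $r(X)$ need not have a density.

We prove the conclusion of LL's theorem for their estimator, under the added kernel, bandwidth and interval conditions listed in the abstract. Section 3 explains why some additions are unavoidable, when ours follow from LL's assumptions, and which cases remain uncovered.

Our two lemmas adapt known ideas. Lemma 1 bounds the variance of a local fit by its leverage, as in Loader (1999, Chapter 2), and counts by small cells, as in the distribution-free theory of Devroye and Wagner (1980). Lemma 2 deletes two observations to bound a covariance. This device comes from work on stability, such as Rogers and Wagner (1978) and Bousquet and Elisseeff (2002). Chen, Syrgkanis and Austern (2022) use it to replace entropy conditions in semiparametric estimation.

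## 2 The Censored Regression Function

ASSUMPTION A1. $Y=(m(X)-e)^+$, where $X$ has support $\Omega$. The error $e$ is independent of $X$ and has a continuous distribution function $F$. The conditional mean $r$ is finite.

Let $s(x)=P(Y>0\mid X=x)$. By Tonelli's theorem,
$$G(a):=E(a-e)^+=\int_{-\infty}^aF(u)\,du .$$
Thus $r=G\circ m$ and $s=F\circ m$. The function $G$ maps $\{F>0\}$ bijectively onto $(0,\infty)$, with continuous derivative $F>0$. Define $q=F\circ G^{-1}$ on $(0,\infty)$. Then $s=q\circ r$ wherever $s>0$, so $q$ is the conditional probability of the introduction.

The following is the content of LL's Theorems 2 and 3.

**Theorem 1** *Let A1 hold, let $\lambda_0>0$, and put $m_0=m+\lambda_0-G^{-1}(\lambda_0)$. If $s(x)>0$, then*
$$m_0(x)=\lambda_0-\int_{r(x)}^{\lambda_0}\frac{dt}{q(t)},\tag{1}$$
*and each partial derivative of $m$ that exists at $x$ satisfies $\partial_jm(x)=\partial_jr(x)/s(x)$. If $Ee=0$ and $e\le\lambda_0$ almost surely, then $m_0=m$.*

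PROOF. Since $(G^{-1})'=1/q$, the integral equals $G^{-1}(\lambda_0)-m(x)$. The derivative formula is the chain rule for $r=G\circ m$. In the last case $G(\lambda_0)=E(\lambda_0-e)=\lambda_0$. ∎

Formula (1) involves only observable quantities when the interval of integration lies in $r(\Omega)$. LL continue $q$ by constants beyond this range. When the range is an interval, their convention affects only the additive constant.

## 3 Estimation

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)$. Let $\hat r(x)$ be the value at $x$ of an affine function $a$ minimizing
$$\sum_jK\big((X_j-x)/h\big)\,\big(Y_j-a(X_j)\big)^2 .$$
Define $\hat q(t)$ in the same way from the responses $I(Y_j>0)$ and regressors $\hat r(X_j)$, with a univariate kernel $k$ and bandwidth $g$. LL's estimator, for fixed $\lambda_0$, is
$$\hat m(x)=\lambda_0-\int_{\hat r(x)}^{\lambda_0}\frac{dt}{\hat q(t)} .$$

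ASSUMPTION A2. $\Omega$ is compact, and $X$ has a density $f_X$ that is continuous and positive on $\Omega$. Also $\inf_\Omega s>0$ and $EY^2<\infty$. The function $\sigma_r^2(x)=\operatorname{var}(Y\mid X=x)$ is continuous on $\Omega$, and $r$ is the restriction of a $C^2$ function on $\mathbb R^d$.

ASSUMPTION A3. $K$ and $k$ are symmetric, compactly supported, Lipschitz probability densities, positive at zero. The bandwidths satisfy
$$nh^d(h^4+g^4)=O(1),\qquad nh^dg^3\to\infty,\qquad h^d=O(g).$$

ASSUMPTION A4. $J$ is a compact interval of positive length containing $\lambda_0$, such that:

(i) for some $c>0$, $P(r(X)\in A)\ge c|A|$ for every interval $A\subset J$;

(ii) some $C^2$ function $Q$ on $\mathbb R$ equals $q$ at all points of $r(\Omega)$ in a neighborhood of $J$.

By (i), $J\subset r(\Omega)$, so $Q=q\ge\inf s$ on $J$. Put $\mu_2=\int u^2k(u)\,du$ and
$$\beta(x)=\tfrac12\int u^\top\nabla^2r(x)\,u\,K(u)\,du .$$
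Let $\bar\beta(t)$ be a bounded version of $E[\beta(X)\mid r(X)=t]$, and define
$$b_1(x)=\frac{\beta(x)}{s(x)}-\int_{r(x)}^{\lambda_0}\frac{q'\bar\beta}{q^2}\,dt,\qquad b_2(x)=\frac{\mu_2}{2}\int_{r(x)}^{\lambda_0}\frac{q''}{q^2}\,dt .$$
Both functions are bounded and continuous on $\{x\in\Omega:r(x)\in J\}$.

**Theorem 2** *Let A1–A4 hold, and let $x$ be an interior point of $\Omega$ with $r(x)\in J$. Then $\hat m(x)$ is well defined with probability tending to one, and*
$$\sqrt{nh^d}\,\big(\hat m(x)-m_0(x)-h^2b_1(x)-g^2b_2(x)\big)\ \Rightarrow\ N\!\left(0,\ \frac{\sigma_r^2(x)\int K^2}{f_X(x)\,s^2(x)}\right).$$

The proof is in the Appendix. With $g=h$, this is the conclusion of LL's Theorem 5, with the explicit bias function $b_m=b_1+b_2$. Assumptions A1 and A2 are weaker than their counterparts in LL. Apart from the two mild kernel requirements, the additions concern the bandwidths and the interval.

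*Bandwidths.* LL print only $h\to0$ and $nh^{d+4}=O(1)$. A lower bound is necessary: if $nh^d$ stays bounded, the window at $x$ is empty with probability bounded away from zero. For $g=h$, A3 adds $nh^{d+3}\to\infty$, which allows the optimal rate and undersmoothing. Mammen, Rothe and Schienle also restrict the two bandwidths jointly.

Every first-stage bandwidth with $nh^d\to\infty$ and $nh^{d+4}=O(1)$ is covered by taking $g=\max\{h,\delta^{3/5}\}$. Then $g^2=h^2+o(\delta)$, so the centering is again $h^2b_m$.

*The interval.* Some condition on $\lambda_0$ is also necessary, since $\hat q(t)$ does not exist if no fitted value lies near $t$. LL's sketch uses uniform bounds for $\hat q$ and $\hat q'$ on a neighborhood of the interval of integration, and a bias of order $h^2$. Assumption A4 makes the underlying regularity explicit. Assumption 1 of Mammen, Rothe and Schienle implies it for every interval in the range of $r$.

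Often A4 is automatic. Part (i) holds if the interior of $\Omega$ is connected and $J$ lies strictly between the values of $r$ at two interior points. To see this, join the points by a polygonal path $\gamma:[0,1]\to\operatorname{int}\Omega$. For all $z$ in a small ball, the path $\gamma+z$ stays in $\Omega$ and $r(\gamma+z)$ crosses $J$. These functions are uniformly Lipschitz, so each spends time at least $|A|/C$ in $A$, for a constant $C$. Integrate over $z$ and use $\inf f_X>0$.

Part (ii) holds if $F$ is $C^2$. It also holds if $s$ is $C^2$, as LL assume, and every $t\in J$ is attained by $r$ at an interior point with nonzero gradient. Indeed, $q=s\circ r^{-1}$ along a short segment through that point.

We do not claim that the added conditions are the weakest possible. Theorem 2 does not cover a common bandwidth with $nh^{d+3}$ bounded, or intervals on which A4 fails. The latter include intervals that leave the range of $r$ or reach an end of it where the density of $r(X)$ vanishes.

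## 4 Conclusions

Under A1–A4, the second regression contributes only bias to the limit law of LL's estimator. To prove this, three facts about the generated regressors suffice: a bound on their leverages, a bound on their dependence on the second-stage errors, and the usual pointwise bias formula. We have not treated truncated samples, dependent data, or a data-dependent $\lambda_0$.

## A Appendix

Write $\mathbb E_na_i=n^{-1}\sum_ia_i$, let $E_X$ be expectation given $X_1,\dots,X_n$, and let $C$ denote constants independent of $n$. With $\delta=(nh^d)^{-1/2}$, Assumption A3 says
$$h^2+g^2=O(\delta),\qquad \delta^2=o(g^3),\qquad (ng)^{-1}=O(\delta^2).$$
It follows that $h,g\to0$, $\delta=o(g)$, $n^{-1/2}=o(\delta)$ and $ng^2\to\infty$.

We use Lebesgue's differentiation theorem in the following form (Folland 1999, Section 3.4). Let $\nu$ be a finite signed Borel measure on $\mathbb R^l$ whose absolutely continuous part has density $w$. For Lebesgue-almost every $t$, the total variation of $\nu-w(t)\,\mathrm{Leb}$ on the ball of radius $\rho$ about $t$ is $o(\rho^l)$ as $\rho\to0$.

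**Lemma 1** *For any $X_1,\dots,X_n\in\Omega$ and $h\le1$, the fitted values are unique and have the form $\hat r(X_i)=\sum_jL_{ij}Y_j$. The weights reproduce affine functions, $L_{ii}\ge0$, and*
$$\sum_iL_{ii}+\sum_{i,j}L_{ij}^2\le Ch^{-d}.$$
*The matrix $(|L_{ij}|)$, and hence $L$, has operator norm at most $C$.*

PROOF. Put $K_{ij}=K((X_j-X_i)/h)$. Give the functions on $\{X_j:K_{ij}>0\}$, a set containing $X_i$, the inner product $\sum_jK_{ij}a(X_j)b(X_j)$. On the affine functions, evaluation at $X_i$ is represented by some affine $a_i$. The normal equations give $L_{ij}=K_{ij}a_i(X_j)$, and these weights reproduce affine functions. Moreover
$$a_i(X_i)=\sum_jK_{ij}a_i(X_j)^2,$$
so $L_{ii}\ge0$ and $\sum_jL_{ij}^2\le CL_{ii}$.

Partition $\mathbb R^d$ into cubes whose side is a small fixed multiple of $h$, so that $K_{ij}\ge K(0)/2$ within each cube. For a cube $D$, let $P$ be the ordinary least squares projection onto affine functions at the sample points in $D$. For $X_i\in D$, Cauchy–Schwarz gives
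$$a_i(X_i)^2\le P_{ii}\sum_{X_j\in D}a_i(X_j)^2\le\frac{2P_{ii}}{K(0)}\,a_i(X_i).$$
Thus $L_{ii}\le2P_{ii}$, and $\sum_{X_i\in D}L_{ii}\le2\operatorname{tr}P\le2(d+1)$. Since $O(h^{-d})$ cubes meet $\Omega$, the first bound follows.

For $X_i\in D$, the weight $L_{ij}$ vanishes unless $X_j$ lies in the $Ch$-neighborhood $D^*$ of $D$. By Cauchy–Schwarz,
$$\sum_{X_i\in D}\Big(\sum_j|L_{ij}v_j|\Big)^2\le C\sum_{X_j\in D^*}v_j^2 .$$
The sets $D^*$ have bounded overlap, so summing over $D$ gives the norm bound. ∎

Put $R_i=r(X_i)$, $\hat R_i=\hat r(X_i)$, $\varepsilon_i=Y_i-R_i$ and $\eta_i=I(Y_i>0)-q(R_i)$. Given the regressors, the pairs $(\varepsilon_i,\eta_i)$ are independent and centered, with $E_X\varepsilon_i^2\le C$ and $|\eta_i|\le1$. Write
$$\Delta_i=\hat R_i-R_i=B_i+V_i,\qquad V=L\varepsilon .$$
Taylor's formula gives $|B_i|\le Ch^2\sum_j|L_{ij}|$. By Lemma 1,
$$\mathbb E_nB_i^2\le Ch^4,\qquad E_X\mathbb E_nV_i^2\le C\delta^2,\qquad \mathbb E_n\Delta_i^2=O_p(\delta^2).\tag{2}$$

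**Lemma 2** *If $\Phi$ is a $\Lambda$-Lipschitz map from $\mathbb R$ to a Hilbert space, then*
$$E_X\big\|\mathbb E_n\,\eta_i\{\Phi(\hat R_i)-\Phi(R_i)\}\big\|\le C\Lambda\delta^2 .$$

PROOF. Replacing each $\hat R_i$ by $\hat R_i-L_{ii}\varepsilon_i$ costs at most $C\Lambda\,\mathbb E_nL_{ii}\le C\Lambda\delta^2$. For $i\ne j$ put
$$\phi_i=\Phi(\hat R_i-L_{ii}\varepsilon_i)-\Phi(R_i),\qquad \phi_{ij}=\Phi(\hat R_i-L_{ii}\varepsilon_i-L_{ij}\varepsilon_j)-\Phi(R_i).$$
In the identity
$$\langle\phi_i,\phi_j\rangle=\langle\phi_i-\phi_{ij},\phi_j-\phi_{ji}\rangle+\langle\phi_{ij},\phi_j\rangle+\langle\phi_i-\phi_{ij},\phi_{ji}\rangle,$$
the second term does not involve $e_j$ and the third does not involve $e_i$. Both have conditional mean zero after multiplication by $\eta_i\eta_j$. Hence
$$|E_X\eta_i\eta_j\langle\phi_i,\phi_j\rangle|\le C\Lambda^2|L_{ij}L_{ji}|.$$
Also $E_X\|\phi_i\|^2\le C\Lambda^2(B_i^2+\sum_jL_{ij}^2)$. Summing, and using Lemma 1 and (2),
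$$E_X\|\mathbb E_n\eta_i\phi_i\|^2\le C\Lambda^2\delta^2/n\le C\Lambda^2\delta^4 .\qquad∎$$

PROOF OF THEOREM 2.

*Step 1: the first regression.* This step is the classical local linear calculation. Fix $y\in\Omega$, put $u_j=(X_j-y)/h$, and let $\psi$ be bounded and measurable with compact support. Chebyshev's inequality gives
$$\delta^2\sum_j\psi(u_j)\to_pf_X(y)\int\psi .$$
This holds at interior $y$ by continuity, and at almost every $y\in\Omega$ by Lebesgue's theorem. At such a point, the normalized design matrix tends to $f_X(y)\operatorname{diag}(1,\int uu^\top K)$. The weights of $\hat r(y)$ are therefore $\delta^2K(u_j)\{1/f_X(y)+o_p(1)\}$, uniformly in $j$. By Taylor's formula, its conditional bias is $h^2\beta(y)+o_p(h^2)$.

The function $m=G^{-1}\circ r$ is bounded, and $Y\le(\sup m-e)^+\le Y+C$. So the conditional laws of the $\varepsilon_j^2$ are uniformly integrable. Lindeberg's theorem, applied given the regressors, yields
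$$\delta^{-1}\big(\hat r(x)-r(x)-h^2\beta(x)\big)\Rightarrow N\Big(0,\ \sigma_r^2(x)\textstyle\int K^2/f_X(x)\Big).\tag{3}$$

The same calculation given $X_1=y$ shows that $B_1/h^2-\beta(X_1)\to_p0$, since the term $j=1$ adds only $O(\delta^2)$ to each normalized sum. By (2) and exchangeability, $B_1/h^2$ is bounded in $L^2$. The convergence therefore holds in $L^1$, and
$$\mathbb E_n|B_i-h^2\beta(X_i)|=o_p(\delta).\tag{4}$$

*Step 2: the second design matrix.* For a function $\psi$ on $\mathbb R$, write $\psi_g(u)=\psi(u/g)/g$. Put $z(u)=(1,u)^\top$, $\iota=(1,0)^\top$, $\kappa=kz$, and
$$S(t)=\mathbb E_n(kzz^\top)_g(\hat R_i-t).$$
Fix $\rho>0$ with $k\ge k(0)/2$ on $[-7\rho,7\rho]$. Partition $J$ into intervals of equal length $\ell\in[\rho g/2,\rho g]$, and let $J_n$ be the $\ell$-neighborhood of $J$.

By A4(i), Chebyshev's inequality and a union bound, every interval contains at least $cn\ell/2$ of the $R_i$, except with probability $O(1/(ng^2))$. By (2), the number of $i$ with $|\Delta_i|>\ell$ is $O_p(n\delta^2/g^2)=o_p(n\ell)$. So, with probability tending to one, every interval contains at least $cn\ell/4$ points $R_i$ with $|\Delta_i|\le\ell$. We work on this event.

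Given $t\in J_n$, take five consecutive intervals, one of which contains the point of $J$ nearest to $t$. Pair such points from the first interval with such points from the fifth. In each pair, the two values $u,u'$ of $(\hat R_i-t)/g$ lie in $[-7\rho,7\rho]$ and differ by at least $\rho/2$. The matrix $z(u)z(u)^\top+z(u')z(u')^\top$ has bounded trace and determinant $(u-u')^2$, so its least eigenvalue is bounded below. Summing over the pairs gives
$$\sup_{t\in J_n}\|S(t)^{-1}\|\le C.\tag{5}$$

*Step 3: a mean square bound for $\hat q$.* We may take $Q$ to have compact support. Put
$$y_i(t)=q(R_i)-Q(t)-Q'(t)(\hat R_i-t),$$
$$\hat T(t)=\mathbb E_n\kappa_g(\hat R_i-t)\eta_i,\qquad U(t)=\mathbb E_n\kappa_g(\hat R_i-t)y_i(t).$$
Local linear fits reproduce affine functions, so for $t\in J_n$,
$$\hat q(t)-Q(t)=\iota^\top S(t)^{-1}\{\hat T(t)+U(t)\}.\tag{6}$$

Suppose that $t\in J_n$ and $k_g(\hat R_i-t)\neq0$. For large $n$, A4(ii) shows that $q(R_i)=Q(R_i)$ unless $|\Delta_i|$ exceeds a fixed positive constant. Taylor's formula then gives, uniformly,
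$$|y_i(t)|\le C(|\Delta_i|+g^2),\tag{7}$$
$$y_i(t)=-Q'(t)\Delta_i+\tfrac12Q''(t)(\hat R_i-t)^2+O(\Delta_i^2+g|\Delta_i|)+o(g^2).\tag{8}$$

Define $T$ like $\hat T$, with $R_i$ in place of $\hat R_i$. Then $E_X\|T\|_2^2\le C/(ng)=O(\delta^2)$, where $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. The map $u\mapsto\kappa_g(u-\cdot)$ into $L^2$ is Lipschitz with constant $\|(\kappa_g)'\|_2\le Cg^{-3/2}$. By Lemma 2,
$$\|\hat T-T\|_2=O_p(\delta^2g^{-3/2})=o_p(\delta),\qquad \|T\|_2+\|\hat T\|_2=O_p(\delta).\tag{9}$$
Since $\hat T$ is $Cg^{-2}$-Lipschitz, $|\hat T|$ exceeds half its maximum $M$ on an interval of length $Mg^2/C$. Hence $M^3\le Cg^{-2}\|\hat T\|_2^2=o_p(1)$.

Let $v=S(t)^{-1}\iota$. By Cauchy–Schwarz,
$$(v^\top U(t))^2\le v^\top S(t)v\cdot\mathbb E_nk_g(\hat R_i-t)y_i(t)^2,$$
and $v^\top S(t)v=\iota^\top S(t)^{-1}\iota\le C$ by (5). So (6) and (7) give
$$(\hat q(t)-Q(t))^2\le C|\hat T(t)|^2+C\,\mathbb E_nk_g(\hat R_i-t)(\Delta_i^2+g^4).$$
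The last term has integral $O_p(\delta^2)$ and supremum $O_p(\delta^2/g)$. Therefore
$$\int_J(\hat q-q)^2=O_p(\delta^2),\qquad \sup_{J_n}|\hat q-Q|=o_p(1).\tag{10}$$

*Step 4: expansion at a random point.* Let $\tau$ be uniform on $J$ and independent of the data. Let $\psi$ be Lipschitz with compact support, and let the $\xi_i$ be any functions of the data. Integrating over $\tau$ and applying Markov's inequality gives
$$\mathbb E_n\big\{|\psi_g(R_i-\tau)|+|\psi_g(\hat R_i-\tau)|\big\}|\xi_i|=O_p(\mathbb E_n|\xi_i|),\tag{11}$$
$$\mathbb E_n\big|\psi_g(\hat R_i-\tau)-\psi_g(R_i-\tau)\big|\,|\xi_i|=O_p(g^{-1}\mathbb E_n|\Delta_i\xi_i|).\tag{12}$$
The second bound uses $\int|\psi_g(u-t)-\psi_g(u'-t)|\,dt\le C|u-u'|/g$.

Let $p$ be the density of the absolutely continuous part of the law of $r(X)$. By A4(i), $p\ge c$ almost everywhere on $J$. We also have
$$\mathbb E_n\psi_g(R_i-\tau)\to_pp(\tau)\!\int\!\psi,\qquad \mathbb E_n\psi_g(R_i-\tau)\beta(X_i)\to_pp(\tau)\bar\beta(\tau)\!\int\!\psi.\tag{13}$$
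Indeed, for almost every fixed value of $\tau$, Lebesgue's theorem shows that the means converge and the variances are $O(1/(ng))$.

By (2) and $\delta=o(g)$, the bound (12) is $o_p(1)$ for $\xi_i=1$ and $o_p(\delta)$ for $\xi_i=\Delta_i$. In particular, (13) gives $S(\tau)\to_pp(\tau)\operatorname{diag}(1,\mu_2)$.

Now substitute (8) into $U(\tau)$. The remainder contributes $o_p(\delta)$ by (11). In the other two terms, (12) lets us replace $\hat R_i-\tau$ by $R_i-\tau$. By (4) and (11), we may then replace $\Delta_i$ by $V_i+h^2\beta(X_i)$. Since $\int\kappa=\iota$ and $\int u^2\kappa(u)\,du=\mu_2\iota$, (13) gives
$$U(\tau)=-q'(\tau)\,\mathbb E_n\kappa_g(R_i-\tau)V_i+p(\tau)\theta(\tau)\,\iota+o_p(\delta),$$
where
$$\theta=-h^2q'\bar\beta+\tfrac12\mu_2g^2q''.$$
By (9), $\hat T(\tau)=T(\tau)+o_p(\delta)$. All the leading terms here are $O_p(\delta)$, by (2), (9) and (11). Finally, $\tilde p(t):=\max\{c,\ \mathbb E_nk_g(R_i-t)\}$ satisfies $\tilde p(\tau)\to_pp(\tau)$. Thus (6) becomes
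$$\hat q(\tau)-q(\tau)=\theta(\tau)+Z(\tau)+o_p(\delta),\qquad Z(t)=\frac{\mathbb E_nk_g(R_i-t)\{\eta_i-q'(t)V_i\}}{\tilde p(t)}.\tag{14}$$

*Step 5: integration.* Put $W=(\hat q-q-\theta-Z)/\delta$ on $J$. Cauchy–Schwarz gives
$$Z(t)^2\le C|T(t)|^2+C\,\mathbb E_nk_g(R_i-t)V_i^2 .$$
So $\int_JW^2=O_p(1)$, by (2), (9) and (10). By (14), the set $\{t\in J:|W(t)|>\alpha\}$ has measure $o_p(1)$ for each $\alpha>0$. Since
$$\int_J|W|\le\alpha|J|+\Big(\int_JW^2\Big)^{1/2}\big|\{|W|>\alpha\}\big|^{1/2},$$
we obtain $\int_J|W|=o_p(1)$.

Next, since $\tilde p\ge c$ and $\int k_g=1$,
$$\int_{r(x)}^{\lambda_0}\frac{Z}{q^2}\,dt=\frac1n\big(w^\top\eta-\tilde w^\top L\varepsilon\big),$$
where $w$ and $\tilde w$ depend only on the regressors and have entries bounded by $C$. This variable is conditionally centered. By the norm bound in Lemma 1, its conditional variance is $O(1/n)=o(\delta^2)$. Consequently
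$$\int_{r(x)}^{\lambda_0}\frac{\hat q-q}{q^2}\,dt=\int_{r(x)}^{\lambda_0}\frac{\theta}{q^2}\,dt+o_p(\delta).\tag{15}$$

By (3), $\hat r(x)-r(x)=O_p(\delta)=o_p(\ell)$. So, with probability tending to one, $\hat r(x)\in J_n$ and, by (10), $\hat q\ge\frac12\inf s$ on $J_n$. Then $\hat m(x)$ is well defined, and (1) gives the identity
$$\hat m(x)-m_0(x)=\int_{r(x)}^{\hat r(x)}\frac{dt}{\hat q}+\int_{r(x)}^{\lambda_0}\frac{\hat q-q}{q^2}\,dt-\int_{r(x)}^{\lambda_0}\frac{(\hat q-q)^2}{q^2\hat q}\,dt .$$
By (10), the first term is $\{\hat r(x)-r(x)\}/s(x)+o_p(\delta)$ and the last is $O_p(\delta^2)$. With (15), this yields
$$\hat m(x)-m_0(x)-h^2b_1(x)-g^2b_2(x)=\frac{\hat r(x)-r(x)-h^2\beta(x)}{s(x)}+o_p(\delta).$$
The theorem follows from (3). ∎
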